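\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\atk}{\mathfrak{a}}
\newcommand{\ex}{\mathfrak{e}}

\begin{document}
\begin{frontmatter}

\title{The Price of Latency for Stealthy Attacks in Partially Observed Systems: A Sharp Asymptotic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, to first order in the attacker's reaction time $\delta$, the least Kullback--Leibler divergence that an additive attack must produce to cause a prescribed degradation of a partially observed control loop on a finite horizon. The loop may be nonlinear, with bounded Lipschitz drift, a bounded smooth sensor and additive Brownian noise. The attack may be adaptive, nonlinear and privately randomized, and may include a state attack of bounded amplitude. For every degradation strictly below the largest one available to an undetectable man in the middle, the least divergence is $\delta\Psi/(4\nu)+o(\delta)$. Here $\Psi$ is the finite value of a convex problem that does not involve $\delta$, and $\nu=0.5746\ldots$ is the $L^2$ autoconvolution constant of additive combinatorics. For bounded costs and independent, identically attacked runs, we also find the limit of the minimax detection probability over order $1/\delta$ runs. It is approached by tapered energy detectors, combined with a goodness-of-fit test, that know $\delta$ but not the attack. For observation attacks on linear-quadratic-Gaussian loops, we reduce $\Psi$ to a deterministic convex control problem.
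\end{abstract}

\end{frontmatter}

\section{Introduction}

An attack on a feedback loop works only while the operator fails to notice it. The security of a loop is therefore described by a trade-off: how much statistical evidence must an attacker leave in the measurements to cause a given loss of performance? An attacker who can replace the measurements may leave none, for instance by reversing the sign of the innovation \cite{guo}. An attacker who can only add a signal, as in analog sensor spoofing, is in a different position. It must observe the sensor noise before responding to it, and its hardware has a positive reaction time \cite{shoukry}. This paper asks what that reaction time costs.

Bai, Pasqualetti and Gupta \cite{bai} showed that the Kullback--Leibler divergence measures stealthiness against arbitrary detectors. The resulting trade-off has been studied for actuator attacks \cite{bai,zhang} and for sensor attacks \cite{bai2,guo,shang}, in linear Gaussian models in discrete time. Shoukry et al.\ \cite{shoukry} exploit the attacker's physical delay by sending random challenges through an active sensor. In covert communication, a weak random signal produces a divergence quadratic in its power, and energy detection is the natural response \cite{bash}.

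Our starting point is the continuous-time framework of Zhou and Hu \cite{zh}. For a partially observed linear system, they measure stealthiness by the expected log-likelihood of the innovation path, and they find optimal attacks whose observation component is deterministic. They point out that an adaptive observation attack would depend on the very signal it distorts, and leave this case open. They also leave open nonlinear dynamics, and attack design against a detector that must infer the attack.

We address these three questions together by giving the attacker a latency $\delta>0$, which removes the circularity, and then letting $\delta$ tend to zero. The defender stays passive. Under the boundedness and regularity conditions of Assumption~\ref{ass}, our contributions are the following.
\begin{enumerate}
\item We prove a sharp law for the price of latency (Theorem~\ref{thm:main}). Let $\eta^*$ be the largest degradation that an undetectable man in the middle can cause. For each $\eta<\eta^*$, the least divergence of an additive attack with latency $\delta$ and degradation at least $\eta$ is
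\[
\frac{\delta}{4\nu}\Psi(\eta)+o(\delta),\qquad \Psi(\eta)<\infty .
\]
For $\eta>\eta^*$, it is bounded away from zero. The system enters only through $\Psi$. The number $\nu$ is the least value of $\|g*g\|_{L^2}^2$ over functions of unit integral on a unit interval, a constant from the study of generalized Sidon sets \cite{green,martin,white}.

\item We show that the same constant governs detection when the attack is unknown (Theorem~\ref{thm:roc}). For a bounded cost and about $x/\delta$ independent, identically attacked runs, we compute the limit of the minimax detection probability at each false-alarm level.

\item For observation attacks on the model of \cite{zh} with a $C^1$ sensor matrix, we express $\Psi$ through matrix ODEs and a matrix inequality (Theorem~\ref{thm:lq}). In the stable scalar case with stationary gains, we find its long-horizon limit in closed form.
\end{enumerate}
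To our knowledge, neither the rate nor the constant was known, even for scalar linear systems.

Several ingredients have precedents. The lower bound uses the independence of an attack from fresh measurement noise, as \cite[Lemma~6]{bai} does in discrete time. Drifts that leave a Brownian motion Brownian in its own filtration are familiar from insider trading \cite{back,fwy}. Proposition~\ref{prop:dense} is related to the density theorems for causal and bicausal couplings in \cite{bl,cl}, but it requires the approximating maps to be bounded drifts. Vanishing-delay limits involving relative entropy appear in hedging \cite{bd,dolinsky}. In \cite{bd}, the entropy is of order $1/\delta$ and pays for a change of volatility. Here it is of order $\delta$ and pays for a hidden drift.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:detect} introduces the detector and the lower bound. Section~\ref{sec:design} constructs matching attacks and states the two main theorems. Section~\ref{sec:lq} treats the linear model, and Section~\ref{sec:concl} concludes. Proofs are collected in the appendices.

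\textbf{Notations.}
The horizon $T$ is fixed. We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the supremum norm. Path spaces carry the uniform topology, and $\{\F^Y_t\}$ is the completed natural filtration of $Y$. A symmetric matrix has the spectral decomposition $M=M^+-M^-$ with $M^\pm\ge0$. We set
\[
\ex_t(\xi,B):=\exp\Big(\int_0^t\xi_r\tp\ud B_r-\frac12\int_0^t|\xi_r|^2\ud r\Big).
\]
The standard normal distribution function is $\mathsf N$, and $z_\alpha:=\mathsf N^{-1}(1-\alpha)$. Constants $C$ may change from line to line.

\section{Attacked dynamics under partial observability and latency}\label{sec:model}

This section describes the loop, the admissible attacks and the attacker's optimization problem.

\subsection{Model setup}

The state $X\in\R^d$ and the genuine measurement $Z\in\R^m$ satisfy
\begin{align}
\ud X_t&=(f_t(X_t,Y)+\rho_t)\ud t+\sigma\ud V_t,\label{eq:X}\\
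\ud Z_t&=h(X_t)\ud t+\ud W_t,\qquad Z_0=0.\label{eq:Z}
\end{align}
The Brownian motions $V,W$ and the initial state $X_0$ are independent. The agent receives the signal $Y$, and its feedback law is included in $f$. The process $\rho$ is a state attack. Without attack, $\rho\equiv0$ and $Y=Z$. A run has cost $\Phi(X,Z,Y)$. We abbreviate $h_t:=h(X_t)$.

\begin{assum}\label{ass}
\begin{enumerate}[label=(\roman*)]
\item The drift $f_t(x,y)$ is bounded and measurable, depends on the path $y$ only up to time $t$, and is Lipschitz in $(x,y)$ uniformly in $t$. The matrix $\sigma$ is constant, and $\E|X_0|^2<\infty$.
\item The function $h$ is $C^2$ and is bounded together with its first two derivatives.
\item State attacks take values in a compact convex set $\mc U\ni0$.
\item The cost $\Phi$ is continuous, and $|\Phi(x,z,y)|\le C(1+\|x\|^2+\|z\|^2+\|y\|^2)$.
\end{enumerate}
\end{assum}

This assumption is in force throughout. Linear Gaussian loops satisfy it in innovation coordinates; see Section~\ref{sec:lq}.

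\subsection{Admissible attacks}

The attacker knows the model, listens to the sensor and may use private randomness. As with the wide-sense controls of Fleming and Pardoux \cite{fp}, we specify an attack by its response to a Brownian input and then connect it to the plant.

\begin{defn}\label{def:attack}
An \emph{attack} $\atk$ is a filtered probability space, with filtration $\{\G_t\}$ satisfying the usual conditions, that carries a $\{\G_t\}$-Brownian motion $Z$, a continuous adapted process $Y$ with $Y_0=0$, and a progressive $\mc U$-valued process $\rho$. It is an \emph{injection} if
\[
\ud Y_t=\ud Z_t+\tau_t\ud t,\qquad\int_0^T|\tau_t|^2\ud t<\infty\ \text{a.s.},
\]
with $\tau$ progressive. An injection is \emph{bounded} if $\tau$ is bounded. It has \emph{latency} $\delta$ if $(\rho,\tau)$ is progressive for $\{\G_{(t-\delta)^+}\}$. The class of injections with latency $\delta$ is $\A^\delta$.
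\end{defn}

To connect an attack, adjoin an independent pair $(X_0,V)$ and call the product measure $\tilde\PP$. Let $\F_t$ be generated by $\G_t$, $X_0$ and $V_{[0,t]}$. Solve \eqref{eq:X} and put
\begin{equation}\label{eq:P}
\ud\PP:=\ex_T(h,Z)\ud\tilde\PP .
\end{equation}
By Girsanov's theorem, \eqref{eq:X}--\eqref{eq:Z} hold under $\PP$, and $(V,W)$ is an $\{\F_t\}$-Brownian motion. Expectations $\E$ refer to $\PP$. The \emph{law of the attack} is the $\PP$-law of $(X,Z,Y)$. We write $\mu^\atk$ for the law of $Y$, and $\mu^0$, $\E^0$ for the law and expectation without attack.

A general attack is a man in the middle: it may send any continuous causal signal, with no delay. The class $\A^\delta$ contains every square-integrable rule that computes $(\rho_t,\tau_t)$ from a private seed and the path of $Y$ up to time $t-\delta$. Such a rule determines $Y$ successively on intervals of length $\delta$, so no circularity arises. Two attacks can be mixed by tossing a private coin at time zero, and this mixes their laws.

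\subsection{Stealthiness and performance degradation}

\begin{defn}
The stealthiness and the degradation of an attack are
\[
\mc S(\atk):=\E\log\frac{\ud\mu^\atk}{\ud\mu^0}(Y),\qquad\mc D(\atk):=\E\,\Phi(X,Z,Y),
\]
with $\mc S(\atk):=\infty$ unless $\mu^\atk\ll\mu^0$. The attack is \emph{undetectable} if $\mu^\atk=\mu^0$.
\end{defn}

Thus $\mc S$ is the likelihood criterion of \cite{zh}, and smaller values mean stealthier attacks. The degradation is finite whenever $\mc S<\infty$ (Appendix~\ref{app:A}). Among attacks with $\mc S<\infty$, we study
\begin{equation}\label{eq:problem}
\mc S_\delta(\eta):=\inf\{\mc S(\atk):\atk\in\A^\delta,\ \mc D(\atk)\ge\eta\}.
\end{equation}
The benchmark is
\[
\eta^*:=\sup\{\mc D(\atk):\atk\text{ undetectable}\}.
\]

\begin{prop}\label{prop:compact}
Let $\atk_n$ be attacks with $\mu^{\atk_n}\to\mu^0$ weakly. Along a subsequence, their laws converge weakly to the law of an undetectable attack $\atk$. If $\mc S(\atk_n)\to0$ or $\Phi$ is bounded, then $\mc D(\atk_n)\to\mc D(\atk)$ along any such subsequence.
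\end{prop}

In particular, $\eta^*$ is finite and attained.

\section{Detection framework and a lower bound on stealthiness}\label{sec:detect}

By Proposition~\ref{prop:compact}, a very stealthy attack imitates an undetectable one. We now identify the feature of the latter that latency makes visible.

\subsection{Exposure of an undetectable attack}

Let
\[
m^0_t(Y):=\E^0(h_t|\F^Y_t),\qquad q^0_t(Y):=\E^0(h_th_t\tp|\F^Y_t).
\]
We regard these as fixed functionals of the received path. For an injection, $s_t:=h_t+\tau_t$ is the total signal at the sensor.

\begin{defn}\label{def:exposure}
For an undetectable injection with $\E\int_0^T|\tau_t|^2\ud t<\infty$, let
\[
q_t:=\E(s_ts_t\tp|\F^Y_t),\qquad M_t:=q_t-q^0_t(Y).
\]
Its \emph{exposure} is
\[
\mc E(\atk):=\E\int_0^T|M_t^+|^2\ud t .
\]
Every other undetectable attack has $\mc E(\atk):=\infty$. We set
\begin{equation}\label{eq:Psi}
\Psi(\eta):=\inf\{\mc E(\atk):\atk\text{ undetectable},\ \mc D(\atk)\ge\eta\}.
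\end{equation}
\end{defn}

For an injection as in this definition, $Y$ has the same canonical decomposition as without attack, so $\E(s_t|\F^Y_t)=m^0_t(Y)$ almost everywhere. Hence $M_t$ is the excess of the conditional covariance of the signal over its nominal value. All undetectable attacks share the law of $Y$, so $M$ is affine under mixing. Therefore \eqref{eq:Psi} is a convex problem and $\Psi$ is a convex function.

\subsection{A tapered energy detector}

A \emph{window} is a function $g\in C^1([0,1];\R)$ with $\int_0^1g=1$, extended by zero. Put $g_\delta:=\delta^{-1}g(\cdot/\delta)$ and
\[
\nu(g):=\|g*g\|_{L^2(\R)}^2,\qquad\nu:=\inf_g\nu(g).
\]
White \cite[Theorem~1 and Lemma~5]{white} shows that the corresponding infimum is the same over real $L^1$ and real $L^2$ functions, and that it lies between $0.57463$ and $0.57465$. By density of $C^1$ in $L^2$, it equals $\nu$.

A \emph{weight} is a bounded, jointly continuous, nonanticipative function $\Lambda_t(y)$ with symmetric $m\times m$ values, such that $\Lambda\ge cI$ for some $c>0$. Let $\|\cdot\|_0$ be the norm of $L^2(\mathrm dt\otimes\mu^0)$, and let $c_\Lambda:=\E^0\int_0^Th_t\tp\Lambda_th_t\ud t$. The detector smooths the received signal over one latency period,
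\[
\bar Y_t:=\int_{t-\delta}^tg_\delta(t-r)\ud Y_r,
\]
and computes its centered energy
\begin{multline}\label{eq:Xi}
\Xi^\delta:=\int_\delta^T\Big[\bar Y_t\tp\Lambda_{t-\delta}(Y)\bar Y_t\\
-\delta^{-1}\|g\|_{L^2}^2\Tr\Lambda_{t-\delta}(Y)\Big]\ud t-c_\Lambda .
\end{multline}

The injection on $[t-\delta,t]$ is fixed before the noise on that interval appears. It cannot cancel that noise, so the two powers add on average. Comparing the resulting mean of $\Xi^\delta$ with its nominal fluctuations gives the lower bound.

\begin{prop}\label{prop:lower}
Let $\delta_n\to0$ and $\atk_n\in\A^{\delta_n}$. If the laws of $\atk_n$ converge weakly to the law of an undetectable attack $\atk$, then
\[
\liminf_{n\to\infty}\frac{\mc S(\atk_n)}{\delta_n}\ge\frac{\mc E(\atk)}{4\nu}.
\]
\end{prop}

No uniform bound on the amplitude or the energy of the injections is assumed.

\begin{rem}[Relation to the $\chi^2$-detector]
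As noted in \cite[Remark~11]{zh}, the $\chi^2$ statistic with vanishing step sees only the quadratic variation, which an injection does not change. The statistic \eqref{eq:Xi} subtracts this leading term and keeps the next one. The flat window gives a sliding $\chi^2$ statistic with $\nu(g)=2/3$. Tapering lowers this value toward $\nu$.
\end{rem}

\section{Optimal design of stealthy attacks with latency}\label{sec:design}

We now show that the bound of Proposition~\ref{prop:lower} is sharp.

\subsection{Solution strategy: approximation and dithering}

\textbf{Step (a):} we replace an undetectable attack by a bounded injection, still without latency. Undetectability is preserved exactly.

\begin{prop}\label{prop:dense}
For every undetectable attack $\atk$, there are bounded undetectable injections $\atk_n$ whose laws converge weakly to that of $\atk$, with $\limsup_n\mc E(\atk_n)\le\mc E(\atk)$.
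\end{prop}

In particular, a sign reversal or an undetectable replay can be imitated arbitrarily well by adding a bounded drift.

\textbf{Step (b):} we delay the injection and add a fast random oscillation, which we call a dither. Delay alone would leave in the innovation a correlation $M_t$ at all lags shorter than $\delta$. The dither removes the negative part of $M_t$, and changes the positive part to $(1+k(u))M^+_t$ at lag $u\delta$. Here $k$ belongs to the cone
\[
\mc K:=\Big\{\sum_{j=1}^Jc_j\cos(\omega_ju):J\in\mathbb N,\ c_j\ge0,\ \omega_j\in\R\Big\}.
\]

For the construction, divide time into blocks of length $\sqrt\delta$. On each block, every coordinate of $\zeta_t\in\R^m$ equals $\sum_j\sqrt{2c_j}\cos(\omega_jt/\delta+U_j)$ with uniform phases $U_j$, and every coordinate of $\zeta'_t\in\R^m$ is a constant fair sign. All phases and signs are private and independent, across terms, coordinates and blocks. Starting from a bounded undetectable injection $(\rho,\tau)$, the new attack is zero for $t<\delta$. For $t\ge\delta$, it is
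\begin{equation}\label{eq:attack}
\begin{aligned}
\rho^\delta_t&:=\rho_{t-\delta},\qquad\tau^\delta_t:=\tau_{t-\delta}+n_t+b_t,\\
n_t&:=(M^+_{t-\delta})^{1/2}\zeta_t+(M^-_{t-\delta})^{1/2}\zeta'_t,\\
b_t&:=m^0_{t-\delta}-\E(h_{t-\delta}+\tau_{t-\delta}+n_t|\F^Y_{t-\delta}).
\end{aligned}
\end{equation}
Here $(\rho,\tau)$ is run as a randomized feedback of $Y$, and the conditional expectation is taken under the new attack. Appendix~\ref{app:C} makes this precise.

\begin{prop}\label{prop:upper}
Let $\atk$ be a bounded undetectable injection and $k\in\mc K$. Then \eqref{eq:attack} defines bounded injections $\atk^\delta\in\A^\delta$. Their laws converge weakly to that of $\atk$ as $\delta\to0$, and
\[
\lim_{\delta\to0}\frac{\mc S(\atk^\delta)}{\delta}=\frac{\mc E(\atk)}4\int_{-1}^1(1+k(u))^2\ud u .
\]
\end{prop}

The attacker's choice of $k$ is dual to the detector's choice of $g$.

\begin{lem}\label{lem:dual}
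$\displaystyle\inf_{k\in\mc K}\int_{-1}^1(1+k(u))^2\ud u=\frac1\nu$.
\end{lem}

With $k=0$, the factor in front of $\mc E$ is $1/2$. Optimizing $k$ lowers it toward $1/(4\nu)\approx0.435$. The attacker thus becomes harder to detect by injecting additional power at frequencies of order $1/\delta$.

\subsection{The price of latency}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. If $\eta<\eta^*$, then $\Psi(\eta)<\infty$ and
\[
\lim_{\delta\to0}\frac{\mc S_\delta(\eta)}{\delta}=\frac{\Psi(\eta)}{4\nu}.
\]
If $\eta>\eta^*$, then $\inf_{\delta>0}\mc S_\delta(\eta)>0$.
\end{thm}

\begin{rem}
The value $\Psi(\eta)$ may vanish, for example when $\eta$ is at most the nominal cost. The theorem then says that $\mc S_\delta(\eta)=o(\delta)$. In the linear model of Section~\ref{sec:lq}, $\Psi$ is positive for every positive excess cost. We make no claim at $\eta=\eta^*$.
\end{rem}

\subsection{Detection of an unknown attack}

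The divergence $\mc S$ describes a detector that knows the attack strategy. Suppose now that the defender knows only the model, $\delta$ and $\eta$. It observes $n=\lceil x/\delta\rceil$ independent runs. Either no run is attacked, or every run is subject to an independent copy of one unknown attack. Let
\[
\mathsf p_\delta:=\sup_{\text{tests}}\ \inf_{\atk\in\A^\delta,\ \mc D(\atk)\ge\eta}(\mu^\atk)^{\otimes n}(\text{alarm}),
\]
where the supremum is over randomized tests with false-alarm probability at most $\alpha$.

\begin{thm}\label{thm:roc}
Let Assumption~\ref{ass} hold with $\Phi$ bounded. For $\eta<\eta^*$, $x>0$ and $\alpha\in(0,1)$,
\[
\lim_{\delta\to0}\mathsf p_\delta=\mathsf N\Big(\sqrt{\frac{x\Psi(\eta)}{2\nu}}-z_\alpha\Big).
\]
If $\Psi(\eta)>0$, this limit is approached arbitrarily closely by tests of the following form. An alarm is raised when the average of $\Xi^\delta$ over the runs exceeds a threshold, or when the empirical law of $Y$ fails a goodness-of-fit test.
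\end{thm}

The upper bound on $\mathsf p_\delta$ is proved for a defender who knows the attack strategy. In the worst case, this knowledge therefore has no asymptotic value. Boundedness of $\Phi$ prevents the attacker from obtaining its degradation on events too rare to occur in $n$ runs. The weight used by the test comes from a minimax argument and is not explicit in general.

\section{The linear-quadratic model}\label{sec:lq}

\subsection{Reduction to a deterministic convex problem}

Consider the model of \cite[Section~2]{zh} with no state attack:
\begin{align*}
\ud X^c_t&=(A_tX^c_t+B_tu_t+a_t)\ud t+\sigma_V\ud V_t,\\
\ud Y^c_t&=(H_tX^c_t+h^c_t+\tau^c_t)\ud t+\sigma_W\ud W_t .
\end{align*}
The initial state is Gaussian, the coefficients are deterministic and continuous, and $\Sigma:=\sigma_W\sigma_W\tp>0$. We assume in addition that $H$ is $C^1$. The agent uses the controller that is optimal without attack for a quadratic cost with control weight $S_t>0$. Let $R$ and $F$ solve the filtering and control Riccati equations, and put
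\[
\Gamma_t:=R_tH_t\tp\Sigma^{-1/2},\qquad O_t:=F_tB_tS_t^{-1}B_t\tp F_t .
\]

Let $Z$ be the whitened innovation of the attack-aware Kalman--Bucy filter, which is a Brownian motion for the attacker. Let $Y$ be the whitened innovation of the agent's filter, and let $\Delta$ be the attack-aware estimate minus the agent's estimate. With $\tau:=\Sigma^{-1/2}(H\Delta+\tau^c)$, subtracting the two filter equations gives, as in \cite[Proposition~2]{zh},
\begin{equation}\label{eq:Delta}
\ud Y_t=\ud Z_t+\tau_t\ud t,\quad\dot\Delta_t=A_t\Delta_t-\Gamma_t\tau_t,\quad\Delta_0=0 .
\end{equation}
The maps $\tau^c\mapsto\tau$ and $Y^c\mapsto Y$ are causal and have causal inverses. They therefore preserve latency and stealthiness. Completing the square in the agent's cost shows that its excess over the nominal cost is
\begin{equation}\label{eq:DLQ}
\mc D=\E\int_0^T\Delta_t\tp O_t\Delta_t\ud t .
\end{equation}
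Since $\Gamma$ is $C^1$, $\Delta$ is a bounded linear function of the path $Y-Z$. Hence \eqref{eq:Delta}--\eqref{eq:DLQ} is the case $h\equiv0$, $\mc U=\{0\}$ of Section~\ref{sec:model}, and Theorem~\ref{thm:main} applies for every $T$.

\begin{thm}\label{thm:lq}
For the model \eqref{eq:Delta}--\eqref{eq:DLQ} and $\eta<\eta^*$,
\[
\Psi(\eta)=\inf_{G,p}\int_0^T|p_t|^2\ud t .
\]
The infimum is over deterministic square-integrable $G_t\in\R^{d\times m}$ and symmetric $p_t\in\R^{m\times m}$ such that
\begin{equation}\label{eq:LMI}
\begin{bmatrix}P_t-\hat P_t&G_t\\G_t\tp&p_t\end{bmatrix}\ge0\ \text{a.e.},\quad\int_0^T\Tr(O_tP_t)\ud t\ge\eta,
\end{equation}
where $P_0=\hat P_0=0$ and
\begin{align*}
\dot P_t&=A_tP_t+P_tA_t\tp-\Gamma_tG_t\tp-G_t\Gamma_t\tp,\\
\dot{\hat P}_t&=A_t\hat P_t+\hat P_tA_t\tp+G_tG_t\tp .
\end{align*}
Moreover, $\Psi(\eta)\ge c\eta^2$ for $0<\eta<\eta^*$ and some $c>0$.
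\end{thm}

This problem is convex, because $P$ is linear in $G$ and $\hat P$ is matrix convex in $G$. The proof turns each feasible pair into an explicit linear Gaussian injection.

\begin{rem}[The role of private randomness]
Suppose that $\tau$ is square integrable and adapted to $Y$ alone, as in the standing condition of \cite{zh}. Then $\mc S=\frac12\E\int_0^T|\tau_t|^2\ud t$ by \cite[Proposition~8]{zh}, so $\mc S\ge c\mc D$ whatever the latency. For $0<\eta<\eta^*$, private randomness lowers the least divergence from order one to exact order $\delta$.
\end{rem}

\subsection{A scalar mean-reverting example}

Let $d=m=1$ and $A\equiv-\beta<0$, and let $\Gamma,O>0$ be constant, as for stationary filter and control gains. The sign reversal $Y=-Z$ has long-run excess cost $2\Gamma^2O/\beta$ per unit time.

\begin{prop}\label{prop:scalar}
In this model, let $r\in(0,1)$ and $\eta_T:=2r\Gamma^2OT/\beta$. Then
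\[
\lim_{T\to\infty}\lim_{\delta\to0}\frac{\mc S_\delta(\eta_T)}{\delta T}=\frac{\beta^2}{\nu}\Big(\frac r{1-r}\Big)^2 .
\]
\end{prop}

For $\beta=1$, half of the damage of a sign reversal costs about $1.74\,\delta$ nats per unit time. Nine tenths of it costs about $141\,\delta$.

\section{Conclusions and future studies}\label{sec:concl}

Under Assumption~\ref{ass}, an additive attacker with small latency can cause any degradation strictly below that of the best undetectable man in the middle, at a divergence of at most order $\delta$. We identified the first-order coefficient. It is the product of a system-dependent exposure and a universal constant, which arises from a duality between the detector's window and the attacker's dither.

Several questions remain open. Our results are asymptotic in $\delta$ and give no rate of convergence. The detector needs to know $\delta$, and Theorem~\ref{thm:roc} does not cover attackers who coordinate across runs. It would also be useful to treat quadratically penalized state attacks, attackers with their own sensors, and controllers designed to maximize $\Psi$.

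\appendix

\section{Proof of Proposition~\ref{prop:compact} in Section~\ref{sec:model}}\label{app:A}

We use two standard facts throughout. First, for uniformly bounded integrands, stochastic exponentials and their inverses are bounded in every $L^p$, $p<\infty$. If such integrands converge in $L^2$ over time and probability, the exponentials converge in every such $L^p$, uniformly in time. Second, for a measurable $\xi$ that is bounded below, the entropy inequality reads
\begin{equation}\label{eq:DV}
\E\,\xi(Y)\le\mc S(\atk)+\log\E^0e^{\xi(Y)} .
\end{equation}

\begin{pf}
By \eqref{eq:P} and the Cauchy--Schwarz inequality, $\tilde\PP(\cdot)\le C\,\PP(\cdot)^{1/2}$ for every attack. Hence the $\tilde\PP$-laws of $(Z,Y,\int_0^\cdot\rho)$ are tight. In any limit, $Z$ is a Brownian motion for the filtration of the triple, since the independence of its increments from the past is preserved. The third component is the integral of a progressive $\mc U$-valued process, since $\mc U$ is compact and convex. The limit is therefore an attack $\atk$.

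The solution $X$ is a continuous function of $(X_0,V,Y,\int_0^\cdot\rho)$. Also, $\tilde\E|h_t-h_r|^2\le C|t-r|$ for every attack. Thus Riemann sums approximate $\int h\tp\ud Z$ in $L^2(\tilde\PP)$ uniformly over attacks, and $(X,Z,Y,\ex_T(h,Z))$ converges in law under $\tilde\PP$. The densities are uniformly integrable, so the $\PP$-laws converge as well. In particular, $\mu^\atk=\mu^0$.

For bounded $\Phi$, the proof is complete. In general, $\|X\|+\|Z\|\le C(1+|X_0|+\|V\|+\|W\|)$, and the right side has a fixed square-integrable law. Choose $c>0$ with $\E^0e^{c\|Y\|^2}<\infty$, and apply \eqref{eq:DV} to $c\|Y\|^2\mathbf 1_{\{\|Y\|>j\}}$. It follows that $\E\|Y\|^2<\infty$ if $\mc S<\infty$, and that $\|Y\|^2$ is uniformly integrable along a sequence of finite divergences tending to zero. Hence $\mc D$ converges. \qed
\end{pf}

\section{Proof of Proposition~\ref{prop:lower} in Section~\ref{sec:detect}}\label{app:B}

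Fix a window $g$ and a weight $\Lambda$. Constants may depend on them, but not on the attack or on small $\delta$. For $\atk\in\A^\delta$ and $t\ge\delta$, write $\bar Y_t=\bar s_t+\bar W_t+e_t$. Here $\bar W$ is defined like $\bar Y$, and
\begin{align*}
\bar s_t&:=h_{t-\delta}+\int_{t-\delta}^tg_\delta(t-r)\tau_r\ud r,\\
e_t&:=\int_{t-\delta}^tg_\delta(t-r)(h_r-h_{t-\delta})\ud r .
\end{align*}
Because of the latency, $\bar s_t$ is $\F_{t-\delta}$-measurable. Expanding \eqref{eq:Xi} gives
\begin{equation}\label{eq:decomp}
\Xi^\delta+c_\Lambda=\mc P^\delta+N+J_1+J_2+J_3 .
\end{equation}
With integrals over $t\in[\delta,T]$ and $\Lambda=\Lambda_{t-\delta}(Y)$, the terms are
\begin{gather*}
\mc P^\delta:=\textstyle\int\bar s\tp\Lambda\bar s,\qquad J_1:=2\int\bar s\tp\Lambda\bar W,\\
J_2:=2\textstyle\int\bar s\tp\Lambda e,\qquad J_3:=\int(2\bar W+e)\tp\Lambda e,\\
N:=\textstyle\int(\bar W\tp\Lambda\bar W-\delta^{-1}\|g\|_{L^2}^2\Tr\Lambda).
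\end{gather*}

\begin{lem}\label{lem:stat}
For attacks in $\A^\delta$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\E\,\Xi^\delta\ge(1-C\delta)\E\,\mc P^\delta-c_\Lambda-C\sqrt\delta$.
\item $J_1$ is an It\^o integral with quadratic variation at most $C\mc P^\delta$. For $\epsilon>0$, $|J_2|\le\epsilon\mc P^\delta+C\epsilon^{-1}\int|e|^2$. Also, $\E\int|e|^2+\E J_3^2\le C\delta$.
\item $\E N=0$ and $\E N^4\le C\delta^{-2}$. If $\delta\to0$ and $\mu^\atk\to\mu^0$ weakly, then $\delta\,\E N^2\to2\nu(g)\|\Lambda\|_0^2$.
\item Without attack, $\Xi^\delta-N$ is bounded in $L^2$, its mean tends to zero, and
\[
\log\E^0e^{\delta\Xi^\delta}=\delta\nu(g)\|\Lambda\|_0^2+o(\delta).
\]
\end{enumerate}
\end{lem}

\begin{pf}
Condition on $\F_{t-\delta}$. Then $\bar W_t$ is centered Gaussian with covariance $\delta^{-1}\|g\|^2_{L^2}I$. By Taylor's formula, for $r\in[t-\delta,t]$,
\begin{equation}\label{eq:taylor}
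h_r-h_{t-\delta}=\nabla h(X_{t-\delta})\sigma(V_r-V_{t-\delta})+O(\delta)
\end{equation}
in every conditional $L^p$, $p<\infty$. So $e_t$ has conditional $L^p$ norms $O(\sqrt\delta)$ and conditional mean $O(\delta)$. Since $V$ and $W$ are independent, $\bar W_te_t\tp$ has conditional mean $O(\sqrt\delta)$.

(i) The integrand in \eqref{eq:Xi} is bounded below. Its conditional mean is at least $\bar s\tp\Lambda\bar s-C\delta|\bar s|-C\sqrt\delta$. Use $|\bar s|\le C(1+\bar s\tp\Lambda\bar s)$ and integrate.

(ii) By the stochastic Fubini theorem, $J_1=\int_0^T\xi_r\tp\ud W_r$, where
\[
\xi_r=2\int_{r\vee\delta}^{(r+\delta)\wedge T}g_\delta(t-r)\Lambda_{t-\delta}\bar s_t\ud t .
\]
This variable is $\F_r$-measurable, and Young's convolution inequality gives $\int|\xi|^2\le C\mc P^\delta$. The bounds on $J_2$ and $e$ are immediate. The integrand of $J_3$ is bounded in $L^2$ and has conditional mean $O(\sqrt\delta)$. Once this mean is subtracted, its values at times more than $\delta$ apart are orthogonal. Hence $\E J_3^2\le C\delta$.

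(iii) It\^o's formula gives
\[
N=2\int_0^T\Big(\int_{(u-\delta)^+}^uK(u,v)\ud W_v\Big)\tp\ud W_u,
\]
where
\[
K(u,v):=\int_{u\vee\delta}^{(v+\delta)\wedge T}g_\delta(t-u)g_\delta(t-v)\Lambda_{t-\delta}\ud t .
\]
The kernel is $\F_v$-measurable, and $|K|\le C/\delta$. The first two claims follow, using the Burkholder--Davis--Gundy inequality. Moreover, $\E N^2=4\iint\E|K|^2$.

Let $\varphi(w):=\int g(u)g(u+w)\ud u$. By Plancherel's theorem, $2\int_0^1\varphi^2=\nu(g)$. For $v\in[\delta,T-\delta]$, the difference $\delta K(u,v)-\varphi((u-v)/\delta)\Lambda_v$ is at most $C$ times the oscillation of $\Lambda_\cdot(Y)$ on $[v-\delta,v]$. By tightness and continuity, this tends to zero in probability, uniformly in $v$. Weak convergence also gives $\E\int|\Lambda_v|^2\ud v\to\|\Lambda\|_0^2$. The stated limit follows.

(iv) Without attack, $\mc P^\delta$ is bounded and $\E^0\mc P^\delta\to c_\Lambda$. The first two claims then follow from (ii). With (iii), we obtain $\E^0\Xi^\delta\to0$ and $\delta\E^0(\Xi^\delta)^2\to2\nu(g)\|\Lambda\|_0^2$.

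Let $\xi_j$ be the part of the integral in \eqref{eq:Xi} over $[j\delta,(j+1)\delta]$. Its mean given $\F_{(j-1)\delta}$ is $O(\delta)$. Integration by parts in $\bar W$ gives $|\xi_j|\le C(1+\delta^{-1}w_j^2)$, where $w_j$ is the oscillation of $W$ on $[(j-1)\delta,(j+1)\delta]\cap[0,T]$. Thus $\xi_j$ has a uniformly bounded conditional exponential moment. For small $\delta$, this gives
\[
\E^0\big(e^{\pm4\sqrt\delta\,\xi_j}\big|\F_{(j-1)\delta}\big)\le e^{C\delta}.
\]
Iterate this over even and odd $j$ separately, and apply the Cauchy--Schwarz inequality. The result is $\E^0e^{2\sqrt\delta|\Xi^\delta|}\le C$. Hence the remainder after the quadratic term in the expansion of $e^{\delta\Xi^\delta}$ has expectation $O(\delta^{3/2})$. This proves the last claim. \qed
\end{pf}

For paths $(x,z,y)$ with $y-z=\int_0^\cdot\tau$ and $\tau\in L^2$, define
\[
\mc P_\Lambda:=\int_0^T(h(x_t)+\tau_t)\tp\Lambda_t(y)(h(x_t)+\tau_t)\ud t .
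\]
Set $\mc P_\Lambda:=\infty$ on all other paths.

\begin{lem}\label{lem:lsc}
The functional $\mc P_\Lambda$ is lower semicontinuous. Under the hypotheses of Proposition~\ref{prop:lower},
\begin{equation}\label{eq:fatou}
\liminf_n\E^{\atk_n}(\mc P^{\delta_n}\wedge j)\ge\E^\atk(\mc P_\Lambda\wedge j),\quad0<j\le\infty .
\end{equation}
For every undetectable attack $\atk$ and every $\nu'>0$,
\begin{equation}\label{eq:legendre}
\sup_\Lambda\big\{\E\,\mc P_\Lambda-c_\Lambda-\nu'\|\Lambda\|_0^2\big\}=\frac{\mc E(\atk)}{4\nu'} .
\end{equation}
\end{lem}

\begin{pf}
The quantity $\mc P^\delta$ is a function of the paths. Suppose that paths converge uniformly to $(x,z,y)$, that $\delta\to0$, and that $\mc P^\delta$ stays bounded. Then $\bar s$, extended by zero to $[0,\delta)$, is bounded in $L^2$. Its primitive converges uniformly to $\int_0^\cdot h(x)+y-z$. So $y-z=\int_0^\cdot\tau$ with $\tau\in L^2$, and $\bar s\to h(x)+\tau$ weakly. The weights converge uniformly, so $\liminf\mc P^\delta\ge\mc P_\Lambda(x,z,y)$. The same argument without smoothing proves lower semicontinuity. Skorokhod's representation theorem and Fatou's lemma give \eqref{eq:fatou}.

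If $\atk$ is not an injection with $\E\int|\tau|^2<\infty$, both sides of \eqref{eq:legendre} are infinite. Otherwise $M$ is integrable, and the expression in braces equals
\[
\E\int_0^T[\Tr(\Lambda_tM_t)-\nu'|\Lambda_t|^2]\ud t\le\frac{\mc E(\atk)}{4\nu'} .
\]
Every bounded, progressive, positive-semidefinite functional of $Y$ is an almost everywhere limit of uniformly bounded weights. Apply this to $M^+\mathbf 1_{\{|M|\le j\}}/(2\nu')$ and let $j\to\infty$. \qed
\end{pf}

\begin{pf*}{Proof of Proposition~\ref{prop:lower}.}
Apply \eqref{eq:DV} to $\delta_n\Xi^{\delta_n}$. By Lemma~\ref{lem:stat}(i), (iv) and \eqref{eq:fatou},
\[
\liminf_n\frac{\mc S(\atk_n)}{\delta_n}\ge\E^\atk\mc P_\Lambda-c_\Lambda-\nu(g)\|\Lambda\|_0^2 .
\]
Optimize over $\Lambda$ by \eqref{eq:legendre}, and then over $g$. \qed
\end{pf*}

\section{Proofs of the results in Section~\ref{sec:design}}\label{app:C}

\subsection{Filtering for bounded injections}

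For a bounded injection, let $\ud\QQ:=\ex_T(-\tau,Z)\ud\tilde\PP$. Under $\QQ$, the received signal $Y$ is an $\{\F_t\}$-Brownian motion, and $(X_0,V)$ is independent of $\G_T$. The density of $\PP$ with respect to $\QQ$ on $\F_t$ is $L_t:=\ex_t(s,Y)$.

Conversely, a Brownian motion $Y$ and bounded progressive processes $(\rho,\tau)$, with $\rho\in\mc U$, define a bounded injection with $Z:=Y-\int_0^\cdot\tau$. We call this description the \emph{feedback form}. In feedback form, changing $\tau$ changes $L$ and $Z$, but not $X$ or $Y$.

For bounded $\F_t$-measurable $\xi$, the filter is
\[
\pi_t(\xi):=\E(\xi|\F^Y_t)=\frac{\E_\QQ(L_t\xi|\F^Y_t)}{\E_\QQ(L_t|\F^Y_t)} .
\]
We always take progressive versions. By Jensen's inequality, the denominator has bounded moments of all positive and negative orders. Define the \emph{mismatch} $\gamma_t:=\pi_t(s_t)-m^0_t$, and let $I^0:=Y-\int_0^\cdot m^0$. Let $D_t$ be the density of $\mu^\atk$ with respect to $\mu^0$ up to time $t$. The innovation theorem and Girsanov's theorem \cite[Chapter~7]{ls} give
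\begin{equation}\label{eq:KL}
D_t=\ex_t(\gamma,I^0),\qquad\mc S(\atk)=\frac12\E\int_0^T|\gamma_t|^2\ud t .
\end{equation}

Call a process \emph{public} if it is bounded and $\{\F^Y_t\}$-progressive. Adding a public $b$ to $\tau$ multiplies $L_t$ by $\exp(-\int_0^tb\tp s)$ and by an $\F^Y_t$-measurable factor. Let $\pi^b$ be the resulting filter. Its derivative along the segment from $b$ to $b'$ is a conditional covariance. Therefore
\begin{equation}\label{eq:lip}
|\pi^b_t(\xi)-\pi^{b'}_t(\xi)|\le2\|\xi\|_\infty\|s\|_\infty\int_0^t|b_r-b'_r|\ud r .
\end{equation}

Given a public $\gamma'$, Picard iteration and \eqref{eq:lip} yield a unique public solution of
\begin{equation}\label{eq:steer}
b_t=m^0_t+\gamma'_t-\pi^b_t(s_t).
\end{equation}
The injection $\tau+b$ has mismatch $\gamma'$. We call this operation \emph{steering}. If $\gamma'=\gamma$ before an $\{\F^Y_t\}$-stopping time, then $b=0$ before that time, by Gronwall's inequality.

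\subsection{Proof of Proposition~\ref{prop:dense}}

The proof uses three lemmas. The first makes an almost undetectable injection exactly undetectable. For any bounded injection, we write $q_t:=\pi_t(s_ts_t\tp)$.

\begin{lem}\label{lem:repair}
Let $0<\epsilon<1/2$, and let $\atk$ be a bounded injection with $\E^0|D_T-1|\le\epsilon^2$. Put $\vartheta:=\inf\{t:|D_t-1|\ge\epsilon/2\}\wedge T$. Then $\mu^0(\vartheta<T)\le2\epsilon$. There is a bounded undetectable injection $\atk'$ whose law is within $C\epsilon$ of that of $\atk$ in total variation, and whose conditional second moment $q'$ satisfies
\begin{multline}\label{eq:repair}
|q'_t-(1-\epsilon)D_tq_t\mathbf 1_{\{t<\vartheta\}}|\\
\le C\big(\epsilon+\epsilon^{-1}|\gamma_t|^2\mathbf 1_{\{t<\vartheta\}}+\mathbf 1_{\{t\ge\vartheta\}}\big).
\end{multline}
The constant $C$ depends only on $\|h\|$.
\end{lem}

\begin{pf}
Doob's inequality gives $\mu^0(\vartheta<T)\le2\epsilon$. Hence $\mu^\atk(\vartheta<T)\le3\epsilon$. In feedback form, obtain $\atk_1$ from $\atk$ by setting $\tau=0$ after $\vartheta$. The process
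\[
D^c_t:=\epsilon^{-1}\big(1-(1-\epsilon)D_{t\wedge\vartheta}\big)
\]
starts at $1$ and stays in $[1/2,3/2]$. It equals $\ex_t(\gamma^c,I^0)$, where
\[
\gamma^c_t:=-\frac{(1-\epsilon)D_t}{\epsilon D^c_t}\gamma_t\mathbf 1_{\{t<\vartheta\}} .
\]
In particular, $|\gamma^c|\le2|\gamma|/\epsilon$. Obtain $\atk_2$ by steering the zero attack to the mismatch $\gamma^c$. By \eqref{eq:steer}, its injection is bounded by $|\gamma^c|+2\|h\|$.

The mixture $(1-\epsilon)\atk_1+\epsilon\atk_2$ has density $1$ up to $\vartheta$, so its mismatch vanishes before $\vartheta$. Steer it to the mismatch zero and call the result $\atk'$. This attack is undetectable by \eqref{eq:KL}, and it agrees with the mixture before $\vartheta$. On $\{\vartheta=T\}$, its law dominates $1-\epsilon$ times the law of $\atk$. This gives the total variation bound.

Before $\vartheta$, we have $q'=(1-\epsilon)Dq+\epsilon D^cq^c$. Here $q^c$ belongs to $\atk_2$ and satisfies $|q^c|\le(3\|h\|+|\gamma^c|)^2$. After $\vartheta$, the signal of the mixture is bounded by $3\|h\|$, and the steering term by $4\|h\|$. This proves \eqref{eq:repair}. \qed
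\end{pf}

\begin{lem}\label{lem:trunc}
For every injection $\atk$, there are bounded injections $\atk_K$ whose laws converge weakly to that of $\atk$ as $K\to\infty$, with $\mu^{\atk_K}\to\mu^\atk$ in total variation. If $\atk$ is undetectable and $\mc E(\atk)<\infty$, then, with $\chi_K:=\mathbf 1_{\{1/2\le D^K\le2\}}$,
\[
\|(D^Kq^K-q)\chi_K\|_0\to0,\qquad\big\||\gamma^K|^2\chi_K\big\|_0\to0 .
\]
\end{lem}

\begin{pf}
Let $\tau^>:=\tau\mathbf 1_{\{|\tau|>K\}}$. The process
\[
\Big|\int_0^t(\tau^>_r)\tp\ud Z_r\Big|+\int_0^t|\tau^>_r|^2\ud r
\]
tends to zero uniformly, in probability. Choose $\epsilon_K\to0$ so slowly that the first time $\varsigma$ at which it reaches $\epsilon_K$ satisfies $\tilde\PP(\varsigma\le T)\to0$.

Define $\atk_K$ on the same filtered space and with the same $\rho$. Its reference measure is $\ex_{\varsigma\wedge T}(-\tau^>,Z)\tilde\PP$. Its Brownian motion and injection are
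\[
Z^K:=Z+\int_0^{\cdot\wedge\varsigma}\tau^>_r\ud r,\qquad\tau^K_t:=(\tau_t-\tau^>_t)\mathbf 1_{\{t<\varsigma\}} .
\]
Then $(X^K,Y^K)=(X,Y)$ up to $\varsigma$, and $\|Z^K-Z\|\le C\sqrt{\epsilon_K}$. Let $\ell_t$ be the density of $\PP^K$ with respect to $\PP$ on $\F_t$. For $t<\varsigma$,
\[
\log\ell_t=\int_0^th_r\tp\tau^>_r\ud r+\log\ex_t(-\tau^>,Z),
\]
so $|\log\ell_t|\le C\sqrt{\epsilon_K}$. This proves the first assertion.

Now let $\atk$ be undetectable with finite exposure. Since $0\le q\le M^++\|h\|^2I$, we have $\|q\|_0<\infty$. Let $E_t:=\{t<\varsigma,\ |\tau_t|\le K\}$, and let $\psi(s)$ denote either $s$ or $ss\tp$. As functionals of the received path,
\[
D^K_t\pi^K_t(\psi(s^K_t))=\E(\ell_t\mathbf 1_{E_t}\psi(s_t)|\F^Y_t)+\mathrm{rem}_t .
\]
Outside $E_t$, we have $\tau^K_t=0$. Hence $|\mathrm{rem}_t|\le CD^K_t$, and
\[
\E^0\int_0^T|\mathrm{rem}_t|\ud t\le C\int_0^T\PP^K(E_t^c)\ud t\to0 .
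\]
Thus $\chi_K\,\mathrm{rem}\to0$ in $L^4(\mathrm dt\otimes\mu^0)$.

The first term converges in measure to $\E(\psi(s_t)|\F^Y_t)$, which is $m^0_t$ or $q_t$. For large $K$, it is dominated by $2(\Tr q)^{1/2}\in L^4$ in the first case, and by $2\Tr q\in L^2$ in the second. Finally, $D^K\to1$ in measure. Dominated convergence gives both limits. \qed
\end{pf}

\begin{lem}\label{lem:imitate}
For every undetectable attack $\atk$, there are injections $\atk_n$ whose laws converge weakly to that of $\atk$, with $\mu^{\atk_n}\to\mu^0$ in total variation.
\end{lem}

\begin{pf}
For paths $U,U'$ and a vector $\xi$, let $\mc T=\mc T_n(U,U',\xi)$ solve
\[
\ud\mc T_t=\ud U_t+n(U'_t+n^{-1/2}\xi-\mc T_t)\ud t,\qquad\mc T_0=0 .
\]
If $U$ and $U'$ are continuous and start at zero, then $\mc T_n\to U'$ uniformly.

Suppose that $U,U'$ are independent Brownian motions and $\xi$ is an independent standard Gaussian vector. Then $\mc T$ is a Brownian motion. Indeed, $v:=U'+n^{-1/2}\xi-\mc T$ is a stationary Ornstein--Uhlenbeck process with covariance $I/n$. So
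\[
\tfrac{\mathrm d}{\mathrm dt}\cov(v_t,\mc T_t)=-n\,\cov(v_t,\mc T_t)+n\,\cov(v_t)-I,
\]
and $\cov(v_t,\mc T_t)=0$. It follows that $\cov(v_t,\mc T_r)=0$ for $r\le t$. Thus the drift $nv_t$ is independent of the past of $\mc T$, and L\'evy's theorem applies.

Adjoin to $\G_0$ independent Brownian paths $B,B'$ and standard Gaussian vectors $\xi,\xi'$. We make three successive approximations under the measure $\PP$ of $\atk$.

\emph{Step 1. Replace the fine structure of $Y$.}
The process $Y^n:=\mc T_n(B,Y,\xi)$ converges uniformly to $Y$. Let $\varrho$ be the density of $\mu^0$ with respect to Wiener measure. The total variation distance between the law of $Y^n$ and $\mu^0$ is at most the mean of $|\varrho(Y)-\varrho(Y^n)|$, computed with $Y$ Brownian. In that computation, $Y^n$ is Brownian as well. Approximating $\varrho$ in $L^1$ by bounded continuous functions shows that the mean tends to zero. Fix a large $n$.

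\emph{Step 2. Quantize the target.}
Let $\hat Y$ be a step process, adapted to $Y$, with finitely many possible paths and with $\|\hat Y-Y\|$ small in probability. The process $\mc T_n(B,Y,\xi)$ is a continuous function of $(B+n\int_0^\cdot Y,\xi)$. Replacing $Y$ by $\hat Y$ therefore changes it little in probability. By the Cameron--Martin formula, applied conditionally on $Y$, its law also changes little in total variation.

\emph{Step 3. Build $B$ from $Z$.}
Let $B^N:=\mc T_N(Z,B',\xi')$, which is a $\tilde\PP$-Brownian motion. We claim that
\begin{equation}\label{eq:mixing}
\tilde\E(\Theta|B^N)\to\tilde\E\,\Theta\quad\text{in }L^1\text{ as }N\to\infty
\end{equation}
for each integrable function $\Theta$ of $(X,Z,Y)$.

Given $Z$, the variables $\Theta$ and $B^N$ are independent. By density, it therefore suffices to take $\Theta=\ex_T(\varphi,Z)$ with $\varphi$ deterministic and continuous. The function $c(t):=\cov(B^N_t,\int_0^T\varphi\tp\ud Z)$ solves $\dot c=\varphi-Nc$ with $c(0)=0$. Hence $\dot c\to0$ in $L^2$. By Gaussian conditioning, $\tilde\E(\Theta|B^N)=\ex_T(\dot c,B^N)\to1$. This proves \eqref{eq:mixing}.

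Apply \eqref{eq:mixing} to $\ex_T(h,Z)\mathbf 1_{\{\hat Y=\hat y\}}$ for each possible path $\hat y$. It follows that the $\PP$-law of $(\hat Y,B^N,\xi)$ converges in total variation to that of $(\hat Y,B,\xi)$. Consequently, $Y':=\mc T_n(B^N,\hat Y,\xi)$ can be made arbitrarily close to $Y$ in probability, with $\PP$-law arbitrarily close to $\mu^0$ in total variation.

By construction, $Y'-Z$ is the integral of an adapted process with bounded paths. So $(Z,Y',\rho)$ is an injection. As $Y'\to Y$, its state $X'$ converges to $X$ in probability, and $\ex_T(h(X'),Z)\to\ex_T(h(X),Z)$ in $L^1(\tilde\PP)$. Both approximations therefore remain valid under its own measure \eqref{eq:P}. \qed
\end{pf}

\begin{pf*}{Proof of Proposition~\ref{prop:dense}.}
If $\mc E(\atk)=\infty$, apply Lemmas~\ref{lem:imitate}, \ref{lem:trunc} and~\ref{lem:repair}, in this order.

If $\mc E(\atk)<\infty$, fix $\epsilon$. For large $K$, apply Lemma~\ref{lem:repair} to the attack $\atk_K$ of Lemma~\ref{lem:trunc}. Before $\vartheta$, we have $\chi_K=1$. So \eqref{eq:repair} gives
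\[
\limsup_K\|q'-q\|_0\le C\sqrt\epsilon+\epsilon\|q\|_0+\sup_{\mu^0(E)\le2\epsilon}\|q\mathbf 1_E\|_0 .
\]
The right side tends to zero with $\epsilon$. The map $M\mapsto M^+$ is $1$-Lipschitz, so a diagonal sequence has the required properties. \qed
\end{pf*}

\subsection{Proof of Proposition~\ref{prop:upper}}

Write $\cov_t$ for conditional covariance under $\pi_t$.

\begin{lem}\label{lem:window}
Consider a bounded injection with latency $\delta$. For $t\ge\delta$, put $t_0:=t-\delta$ and $\tilde s_r:=h_{t_0}+\tau_r$. Then
\[
\pi_t(s_t)=\pi_{t_0}(\tilde s_t)+\int_{t_0}^t\cov_{t_0}(\tilde s_t,\tilde s_r)\ud Y_r+O(\delta)
\]
in $L^p(\QQ)$ for every $p<\infty$. The constant depends only on $p$, the model and the bound on $\tau$.
\end{lem}

\begin{pf}
All errors below are in every $L^p(\QQ)$. For $r\in[t_0,t]$, the variable $\tilde s_r$ is $\F_{t_0}$-measurable, and $(L_r/L_{t_0})s_r-\tilde s_r=O(\sqrt\delta)$. Hence
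\[
L_t=L_{t_0}\Big(1+\int_{t_0}^t\tilde s_r\tp\ud Y_r\Big)+O(\delta).
\]
By \eqref{eq:taylor}, which also holds under $\QQ$,
\[
L_t(s_t-\tilde s_t)=L_{t_0}\nabla h(X_{t_0})\sigma(V_t-V_{t_0})+O(\delta).
\]
The leading term has zero $\QQ$-mean given $\F_{t_0}\vee\F^Y_t$. Put $\bar L_t:=\E_\QQ(L_t|\F^Y_t)$. The increments of $Y$ after $t_0$ are independent of $\F_{t_0}$. Thus, up to $O(\delta)$,
\begin{align*}
\bar L_t/\bar L_{t_0}&=1+\int_{t_0}^t\pi_{t_0}(\tilde s_r)\tp\ud Y_r,\\
\pi_t(s_t)\bar L_t/\bar L_{t_0}&=\pi_{t_0}(\tilde s_t)+\int_{t_0}^t\pi_{t_0}(\tilde s_t\tilde s_r\tp)\ud Y_r .
\end{align*}
Both integrals are $O(\sqrt\delta)$, and $\bar L_{t_0}/\bar L_t$ has bounded moments. Division gives the result. \qed
\end{pf}

\begin{pf*}{Proof of Proposition~\ref{prop:upper}.}
Take $\atk$ in feedback form, and adjoin the dither variables to $\G_0$. The symbols $h,s,L,\pi,\PP$ refer to $\atk$, and a superscript $\delta$ refers to $\atk^\delta$. Let $\theta_t:=\tau_{t-\delta}+n_t$ for $t\ge\delta$, and $\theta_t:=0$ before. The last line of \eqref{eq:attack} reads
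\begin{equation}\label{eq:b}
b_t=m^0_{t_0}-\pi^\delta_{t_0}(h^\delta_{t_0}+\theta_t),\qquad t_0=t-\delta .
\end{equation}
The filter $\pi^\delta_{t_0}$ uses $b$ only up to time $t_0$. So \eqref{eq:b} defines a public process, successively on intervals of length $\delta$. The injections $\tau^\delta=\theta+b$ are uniformly bounded and have latency $\delta$. Since $\|\int_0^\cdot(\rho^\delta-\rho)\|\le C\delta$, we also have $\|X^\delta-X\|\le C\delta$.

\emph{Step 1. Past dither does not affect the filter.}
Let $L^\theta$ and $\pi^\theta$ belong to the attack $(\rho^\delta,\theta)$. Let $\mathrm{Av}_t$ denote averaging over the dither variables of the blocks completed by time $t$. We claim that
\begin{equation}\label{eq:av}
\sup_t\E_\QQ|\mathrm{Av}_tL^\theta_t-L_t|\to0 .
\end{equation}

Let $t'$ be the end of the last completed block. In the integrand of $L^\theta_t$, replace $h^\delta+\tau_{\cdot-\delta}$ by $s$, and remove $n$ on $[t',t]$. By continuity of translations in $L^2$, this changes $L^\theta_t$ by $o(1)$ in $L^1$, uniformly in $t$. The average then becomes $L_tJ$, where $J:=\mathrm{Av}_t\,\ex_{t'}(n,W)$ and $W=Y-\int_0^\cdot s$.

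Under $\PP$, we have $\E J=1$. If $\tilde n$ is built from an independent copy of the dither, then
\[
\E J^2=\E\Big[\ex_{t'}(n+\tilde n,W)\exp\int_0^{t'}n_r\tp\tilde n_r\ud r\Big].
\]
The last integral is bounded. Given $Y$, it is a sum of $O(\delta^{-1/2})$ independent centered terms of size $O(\sqrt\delta)$. Its second moment is therefore $O(\sqrt\delta)$. Hence $\E J^2\to1$, and $\E_\QQ L_t|J-1|=\E|J-1|\to0$, uniformly in $t$. This proves \eqref{eq:av}.

Call $\xi$ \emph{fresh at $t$} if it is $\F_t$-measurable and does not involve the dither of completed blocks. By \eqref{eq:av}, $\pi^\theta_t(\xi)-\pi_t(\xi)\to0$ in $\QQ$-probability. The convergence is uniform in $t$ and over fresh $\xi$ with a common bound.

\emph{Step 2. The correction $b$ vanishes.}
The variable $h_{t_0}+\theta_t$ is fresh at $t_0$. Under $\PP$, the dither variables are independent of the original variables, and $\zeta,\zeta'$ are centered. Since $\atk$ is undetectable, for almost every $t$,
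\[
\pi_{t_0}(h_{t_0}+\theta_t)=\pi_{t_0}(s_{t_0})=m^0_{t_0}.
\]
By \eqref{eq:b}, \eqref{eq:lip} and Step~1, we get $|b_t|\le\epsilon^\delta_t+C\int_0^t|b|$, where $\epsilon^\delta$ is bounded and tends to zero in $\mathrm dt\otimes\QQ$-measure. Gronwall's inequality gives $b\to0$ in $L^2(\mathrm dt\otimes\QQ)$. The conclusions of Step~1 therefore hold also for $L^\delta$ and $\pi^\delta$.

In particular, the $\PP^\delta$-law of the dither-free triple $(X,Z,Y)$ converges in total variation to its $\PP$-law. Moreover, $Z^\delta-Z=\int_0^\cdot(\tau-\tau^\delta)$ tends to zero uniformly, in probability. For the term $\int_0^\cdot n$, this follows from Doob's inequality over blocks. The densities $L^\delta_T$ are bounded in $L^2(\QQ)$, so this convergence also holds under $\PP^\delta$. Thus the laws of $\atk^\delta$ converge to that of $\atk$.

\emph{Step 3. Compute the divergence.}
The mismatch $\gamma^\delta$ vanishes on $[0,\delta)$. For $t\ge\delta$, apply Lemma~\ref{lem:window} to $\atk^\delta$ and to the zero attack. Both expansions concern functionals of $Y$ under Wiener measure, so they can be subtracted. The terms of order one cancel by \eqref{eq:b}. For $r\le t$, the variable $b_r$ is $\F^Y_{t_0}$-measurable and does not affect covariances. Hence
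\begin{equation}\label{eq:gamma}
\gamma^\delta_t=\int_{t_0}^tK^\delta(t,r)\ud Y_r+O(\delta),
\end{equation}
where the kernel
\[
K^\delta(t,r):=\cov^\delta_{t_0}(h^\delta_{t_0}+\theta_t,h^\delta_{t_0}+\theta_r)-\cov^0_{t_0}(h_{t_0})
\]
is uniformly bounded and $\F^Y_{t_0}$-measurable. Its last term is the nominal conditional covariance.

Put $r=t-u\delta$ with $u\in[0,1]$. In $\theta_r$, replace $\tau_{r-\delta}$ and $(M^\pm_{r-\delta})^{1/2}$ by their values at $t_0$. By continuity of translations, the error tends to zero in $L^2(\mathrm dt\otimes\QQ)$, uniformly in $u$. The resulting variables are fresh at $t_0$, so $\pi^\delta$ may be replaced by $\pi$. Outside a set of $t$ of measure $O(\sqrt\delta)$, the times $t$ and $r$ lie in one block. There, $\E\zeta_t\zeta_r\tp=k(u)I$ and $\E\zeta'_t(\zeta'_r)\tp=I$. Up to an error that vanishes in measure, $K^\delta(t,t-u\delta)$ therefore equals
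\[
M_{t_0}+k(u)M^+_{t_0}+M^-_{t_0}=(1+k(u))M^+_{t_0}.
\]

Under $\PP^\delta$, the process $Y$ is a Brownian motion plus a bounded drift. So \eqref{eq:gamma} gives
\begin{equation}\label{eq:moments}
\E^\delta|\gamma^\delta_t|^4\le C\delta^2,
\end{equation}
and It\^o's isometry gives
\[
\E^\delta|\gamma^\delta_t|^2=\delta\,\E^\delta\int_0^1|K^\delta(t,t-u\delta)|^2\ud u+O(\delta^{3/2}).
\]
Insert this into \eqref{eq:KL}. Since $M$ is bounded and $\mu^{\atk^\delta}\to\mu^0$ in total variation, $\mc S(\atk^\delta)/\delta$ tends to $\frac12\mc E(\atk)\int_0^1(1+k)^2$. This is the stated limit, because $k$ is even. \qed
\end{pf*}

\subsection{Proof of Lemma~\ref{lem:dual}}

We use the Boas--Kac theorem \cite{bk}: a continuous positive-definite function vanishing outside $[-l,l]$ has Fourier transform $|\hat v|^2$, for some complex $v\in L^2$ supported in $[-l/2,l/2]$.

\begin{pf}
Let $\varphi$ be the autocorrelation of a window $g$. It is supported in $[-1,1]$, has integral one, and has a nonnegative Fourier transform. So $1\le\int\varphi(1+k)$ for $k\in\mc K$. The Cauchy--Schwarz inequality gives $\int_{-1}^1(1+k)^2\ge1/\nu(g)$. The infimum is therefore at least $1/\nu$.

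Conversely, let $\phi$ be the element of least norm in the closure of $1+\mc K$ in $L^2(-1,1)$, extended by zero. It is even, and it is nonzero by the first part. Since $\mc K$ is a convex cone, $\int\phi k\ge0$ for all $k\in\mc K$, and $\int\phi(\phi-1)=0$. That is, $\hat\phi\ge0$ and $\int\phi=\|\phi\|_{L^2}^2$.

Convolve $\phi$ with the triangular probability density on $[-\epsilon,\epsilon]$. The result $\phi_\epsilon$ is continuous and positive definite. So $\hat\phi_\epsilon=|\hat v|^2$, with $v$ supported in an interval of length $1+\epsilon$. The function $g:=\mathrm{Re}(v/\hat v(0))$ has integral one. By the triangle inequality, $\|\hat g\|_{L^4}\le\|\hat v\|_{L^4}/|\hat v(0)|$. Scaling and Plancherel's theorem give
\[
\frac\nu{1+\epsilon}\le\|g*g\|_{L^2}^2\le\frac{\|\phi_\epsilon\|_{L^2}^2}{(\int\phi)^2}\le\frac1{\|\phi\|_{L^2}^2}.
\]
Letting $\epsilon\to0$ yields $\|\phi\|_{L^2}^2\le1/\nu$. \qed
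\end{pf}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:roc}}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
Bounded undetectable injections have finite exposure. By Propositions~\ref{prop:compact} and~\ref{prop:dense}, their degradations come arbitrarily close to $\eta^*$. So $\Psi$ is finite on $(-\infty,\eta^*)$. Being convex, it is continuous there.

Let $\eta<\eta^*$ and $\epsilon>0$. By this continuity and the same two propositions, there is a bounded undetectable injection with $\mc D>\eta$ and $\mc E\le\Psi(\eta)+\epsilon$. By Lemma~\ref{lem:dual}, choose $k$ with $\int_{-1}^1(1+k)^2\le\nu^{-1}+\epsilon$. Propositions~\ref{prop:upper} and~\ref{prop:compact} give attacks $\atk^\delta\in\A^\delta$ with $\mc D(\atk^\delta)>\eta$ for small $\delta$, and
\begin{equation}\label{eq:nearopt}
\lim_{\delta\to0}\frac{\mc S(\atk^\delta)}\delta\le\frac14(\Psi(\eta)+\epsilon)(\nu^{-1}+\epsilon).
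\end{equation}
This proves the upper bound.

For the lower bound, take $\delta_n\to0$ and $\atk_n\in\A^{\delta_n}$ with $\mc D(\atk_n)\ge\eta$, such that $\mc S(\atk_n)/\delta_n$ tends to $\liminf_{\delta\to0}\mc S_\delta(\eta)/\delta$. This limit is finite, so $\mc S(\atk_n)\to0$. By Pinsker's inequality and Proposition~\ref{prop:compact}, a subsequence converges to an undetectable $\atk$ with $\mc D(\atk)\ge\eta$. By Proposition~\ref{prop:lower}, the limit is at least $\mc E(\atk)/(4\nu)\ge\Psi(\eta)/(4\nu)$.

Finally, let $\eta>\eta^*$. A sequence of attacks with $\mc D\ge\eta$ and $\mc S\to0$ would, by Proposition~\ref{prop:compact}, contradict the definition of $\eta^*$. \qed
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:roc}.}
\emph{Step 1. No test does better.}
Use the attacks in \eqref{eq:nearopt}, and let $\kappa:=\lim n\mc S(\atk^\delta)$. If $\kappa=0$, Pinsker's inequality bounds the limiting power by $\alpha$. Suppose that $\kappa>0$.

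By \eqref{eq:KL}, under attack the log-likelihood ratio of one run is $\int(\gamma^\delta)\tp\ud B+\frac12\int|\gamma^\delta|^2$, where $B$ is a Brownian motion. The first term is centered and has variance $2\mc S(\atk^\delta)$. By \eqref{eq:moments}, its fourth moment is $O(\delta^2)$. The second term has mean $\mc S(\atk^\delta)$ and variance $O(\delta^2)$. By Lyapunov's theorem, the sum $\ell$ over the $n$ runs converges in law under attack to a normal variable with mean $\kappa$ and variance $2\kappa$.

Put $c:=-\kappa+z_\alpha\sqrt{2\kappa}$. The nominal probability $\alpha_\delta$ of $\{\ell>c\}$ equals $\E(e^{-\ell}\mathbf 1_{\{\ell>c\}})$, which tends to $\alpha$. By the Neyman--Pearson inequality, a test of level $\alpha$ has power at most
\[
\PP(\ell>c)+e^c(\alpha-\alpha_\delta)\to\mathsf N(\sqrt{2\kappa}-z_\alpha).
\]
Letting $\epsilon\to0$ in \eqref{eq:nearopt} gives the upper bound on $\mathsf p_\delta$.

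\emph{Step 2. One weight works for all attacks.}
If $\Psi(\eta)=0$, a test that ignores the data has power $\alpha$, and the proof is complete. Otherwise, fix $0<\psi<\Psi(\eta)$ and a window $g$, and put $\nu':=\nu(g)$.

Let $\mc C$ be the set of laws of undetectable attacks with $\mc D\ge\eta$. It is convex, and it is compact by Proposition~\ref{prop:compact}. Consider
\[
\E(\mc P_\Lambda\wedge j)-c_\Lambda-\nu'\|\Lambda\|_0^2,\qquad0<j<\infty .
\]
This is finite, affine and lower semicontinuous in the law, and concave in $(\Lambda,j)$. By \eqref{eq:legendre}, its supremum over $(\Lambda,j)$ is at least $\Psi(\eta)/(4\nu')$ on $\mc C$.

Fan's minimax theorem \cite{fan} allows the minimum and supremum of a convex-concave function to be exchanged when the minimization is over a compact convex set on which the function is lower semicontinuous. Hence there is a single pair $(\Lambda,j)$ such that, on all of $\mc C$,
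\begin{equation}\label{eq:uniform}
\E(\mc P_\Lambda\wedge j)-c_\Lambda\ge\nu'\|\Lambda\|_0^2+\frac\psi{4\nu'}\ge\sqrt\psi\,\|\Lambda\|_0 .
\end{equation}

\emph{Step 3. The test and its level.}
Choose continuous functions $F_i$ on path space, bounded by one, that determine weak convergence. Set
\[
\mathrm{dist}(\mu,\mu'):=\sum_{i\ge1}2^{-i}\Big|\int F_i\ud(\mu-\mu')\Big| .
\]
The empirical law $\hat\mu$ of the received paths is at expected distance at most $n^{-1/2}$ from their true law. Write $\langle\cdot\rangle$ for the average over runs. Fix $0<\alpha'<\alpha$, and put $v:=\|\Lambda\|_0\sqrt{2\nu'/x}$. Raise an alarm if
\[
\langle\Xi^\delta\rangle>z_{\alpha'}v\quad\text{or}\quad\mathrm{dist}(\hat\mu,\mu^0)>n^{-1/4}.
\]

By Lemma~\ref{lem:stat}(iii) and Lyapunov's theorem, $\langle N\rangle/v$ is asymptotically standard normal whenever $\mu^\atk\to\mu^0$ weakly. Without attack, $\langle\Xi^\delta-N\rangle\to0$ in $L^2$ by Lemma~\ref{lem:stat}(iv). So the false-alarm probability tends to $\alpha'$, and it is below $\alpha$ for small $\delta$.

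\emph{Step 4. The power.}
Consider any sequence $\delta\to0$ and attacks in $\A^\delta$ with $\mc D\ge\eta$. It suffices to bound the power along a further subsequence. If $\mathrm{dist}(\mu^\atk,\mu^0)$ stays away from zero, the second alarm is raised with probability tending to one. Otherwise, by Proposition~\ref{prop:compact}, we may assume that the laws converge to an element of $\mc C$.

Fix $\epsilon\in(0,1/2)$. By Lemma~\ref{lem:stat}(ii), there is $\lambda>0$, independent of $\delta$, with $\E e^{-\lambda(J_1+\epsilon\mc P^\delta)}\le1$. Independence and Markov's inequality give $\langle J_1+\epsilon\mc P^\delta\rangle\ge-o_\PP(1)$. The other bounds in Lemma~\ref{lem:stat}(ii), together with \eqref{eq:decomp}, yield
\[
\langle\Xi^\delta\rangle\ge\langle N\rangle+(1-2\epsilon)\langle\mc P^\delta\wedge j\rangle-c_\Lambda-o_\PP(1).
\]
By the law of large numbers, \eqref{eq:fatou} and \eqref{eq:uniform},
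\[
\langle\mc P^\delta\wedge j\rangle\ge c_\Lambda+\sqrt\psi\,\|\Lambda\|_0-o_\PP(1).
\]
Since $\epsilon$ is arbitrary, the lower limit of the power is at least $\mathsf N(\sqrt{x\psi/(2\nu')}-z_{\alpha'})$. Finally, let $\psi\to\Psi(\eta)$, $\nu'\to\nu$ and $\alpha'\to\alpha$. \qed
\end{pf*}

\section{Proofs of Theorem~\ref{thm:lq} and Proposition~\ref{prop:scalar} in Section~\ref{sec:lq}}

\begin{pf*}{Proof of Theorem~\ref{thm:lq}.}
Here $\mu^0$ is Wiener measure, and $M_t=\E(\tau_t\tau_t\tp|\F^Y_t)\ge0$.

\emph{Step 1. From attacks to feasible pairs.}
Take an undetectable attack with finite exposure and $\mc D\ge\eta$. Put $G_t:=\E\Delta_t\tau_t\tp$ and $p_t:=\E\tau_t\tau_t\tp$. Jensen's inequality gives $\int|p|^2\le\mc E$. Also, $G\in L^2$ because $\sup_t\E|\Delta_t|^2<\infty$. By \eqref{eq:Delta}, $\E\Delta_t\Delta_t\tp=P_t$.

Define $\hat\Delta$ by
\begin{equation}\label{eq:hat}
\ud\hat\Delta_t=A_t\hat\Delta_t\ud t+G_t\ud Y_t,\qquad\hat\Delta_0=0 .
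\end{equation}
Since $Y$ is a Brownian motion, $\E\hat\Delta\hat\Delta\tp=\hat P$. Since $\E(\tau_t|\F^Y_t)=0$, we have $\E\hat\Delta\tau\tp=0$. It\^o's formula then shows that $\E\Delta\hat\Delta\tp$ solves the equation for $\hat P$. The block matrix in \eqref{eq:LMI} is therefore the second-moment matrix of $(\Delta-\hat\Delta,\tau)$, and $(G,p)$ is feasible.

Moreover, $\eta\le\mc D\le C\int\Tr p\le C\sqrt{\mc E}$. This proves the last assertion of the theorem.

\emph{Step 2. From feasible pairs to attacks.}
Let $(G,p)$ be feasible and $\epsilon>0$. Let $\Upsilon$ be the fundamental matrix of $A$, and put $\Pi:=P-\hat P+\epsilon\Upsilon\Upsilon\tp>0$. Then $\Pi_0=\epsilon I$ and
\[
\dot\Pi=A\Pi+\Pi A\tp-\Gamma G\tp-G\Gamma\tp-GG\tp .
\]
Draw a private centered Gaussian vector $v_0$ with covariance $\epsilon I$, and use the injection
\[
\tau_t:=G_t\tp\Pi_t^{-1}v_t,\quad\ud v_t=(A_tv_t-\Gamma_t\tau_t)\ud t-G_t\ud Y_t .
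\]
Thus $\ud v=\tilde Av\ud t-G\ud Z$, where $\tilde A:=A-(\Gamma+G)G\tp\Pi^{-1}$ is integrable. The matrix $\Pi$ solves the associated Lyapunov equation, so $\cov(v_t)=\Pi_t$ and $\cov(v_t,\tau_t)=G_t$. Consequently,
\[
\tfrac{\mathrm d}{\mathrm dt}\cov(v_t,Y_t)=\tilde A_t\cov(v_t,Y_t)+G_t-G_t .
\]
This covariance vanishes, and so does $\cov(v_t,Y_r)$ for $r\le t$. By Gaussianity, $v_t$ is independent of $\F^Y_t$. Hence $Y$ is a Brownian motion, and $M=G\tp\Pi^{-1}G$. Taking a Schur complement in \eqref{eq:LMI} gives $0\le M\le p$, so $\mc E\le\int|p|^2$.

With $\hat\Delta$ as in \eqref{eq:hat}, we have $\Delta+\Upsilon v_0=v+\hat\Delta$. This vector has covariance $\Pi+\hat P=P+\epsilon\Upsilon\Upsilon\tp$. Hence $\mc D\to\int\Tr(OP)\ge\eta$ as $\epsilon\to0$. Continuity of $\Psi$ at $\eta$ gives $\Psi(\eta)\le\int|p|^2$. \qed
\end{pf*}

\begin{pf*}{Proof of Proposition~\ref{prop:scalar}.}
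Put $\Pi:=P-\hat P$. Then
\[
\dot P=-2\beta P-2\Gamma G,\qquad\dot\Pi=-2\beta\Pi-2\Gamma G-G^2 .
\]

For the upper bound, fix $r'\in(r,1)$ and $p\equiv2\beta r'/(1-r')$. Let $\dot w=-(\beta+p/2)w+\Gamma\sqrt p$ with $w_0=0$, and set $G:=-\sqrt p\,w$. Then $\Pi=w^2$, so the matrix inequality holds. As $t\to\infty$, we have $-G_t\to2\Gamma r'$ and $P_t\to2\Gamma^2r'/\beta$. Hence $\int_0^TOP>\eta_T$ for large $T$. By Step~2 of the preceding proof, $\eta_T<\eta^*$ and $\Psi(\eta_T)\le Tp^2$.

For the lower bound, take any feasible pair, and let bars denote time averages. Put $y:=-\bar G$. Since $P_T\ge0$, we have $\beta\bar P\le\Gamma y$, and so $y\ge2r\Gamma$. Since $\Pi_T\ge0$, Jensen's inequality gives $2\beta\bar\Pi\le2\Gamma y-y^2$. The averaged matrix inequality gives $\bar p\,\bar\Pi\ge y^2$. Thus $y<2\Gamma$, and
\[
\bar p\ge\frac{2\beta y}{2\Gamma-y}\ge\frac{2\beta r}{1-r}.
\]
Finally, $\int p^2\ge T\bar p^2$. Letting $r'\to r$ gives $\Psi(\eta_T)/T\to(2\beta r/(1-r))^2$, and Theorem~\ref{thm:main} completes the proof. \qed
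\end{pf*}

\end{document}
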